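# Differentiable Annealed Importance Sampling under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract—** Differentiable annealed importance sampling (DAIS) produces an unbiased and differentiable estimate of a marginal likelihood. Zhang, Hsu, Li, Finn and Grosse proved that its standard mini-batch version is inconsistent for every choice of step-size, and left open whether annealing can be made to work with stochastic gradients. We show that it can. The momentum is resampled only at epoch boundaries, where the gradient noise of reshuffled data has cancelled. With $N$ mini-batches and $T$ mini-batch gradients, the gap to the log marginal likelihood is then $\widetilde O(N/T+N^{2/5}T^{-3/5})$, for smooth posteriors that need not be log-concave. The same estimator with independently sampled mini-batches has gap $\widetilde O(T^{-1/3})$. We prove matching lower bounds for both rates. Following each epoch by its mirror image gives $\widetilde O(N/T+N^{1/2}T^{-2/3})$. Under more smoothness, compositions of mirrored epochs attain every exponent below the limiting value of one.

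**Index Terms—** Random reshuffling, annealed importance sampling, marginal likelihood, gradient noise, lower bounds.

## I. MOTIVATION

We wish to estimate the marginal likelihood

$$Z\triangleq\int_{\mathbb R^d}e^{-U_0(x)-V(x)}\,dx,\qquad V\triangleq\frac1N\sum_{n=1}^NV_n, \tag{1}$$

where $e^{-U_0}$ is a normalized prior density and $V_n$ is $N$ times the negative log-likelihood of the $n$-th mini-batch. Annealed importance sampling [4] connects the prior to the posterior through the densities $\pi_\beta\propto e^{-U_\beta}$, $0\le\beta\le1$, where

$$U_\beta\triangleq U_0+\beta V,\qquad U_{\beta,n}\triangleq U_0+\beta V_n .$$

DAIS [2], [3] follows this path by Hamiltonian dynamics without accept–reject steps, so that its output can be differentiated with respect to model parameters. One step with step-size $\mu$ and mini-batch $n$ updates a position $x$ and a momentum $v$ by

$$x\leftarrow x+\tfrac\mu2v,\qquad v\leftarrow v-\mu\nabla U_{\beta,n}(x),\qquad x\leftarrow x+\tfrac\mu2v. \tag{2}$$

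We group the steps into $K$ *stages* of $m$ steps, within a budget of $Km\le T$ gradients. Draw $x_0\sim\pi_0$. Stage $k$ draws a fresh momentum $v_k\sim\mathcal N(0,I)$ and applies $m$ steps with $\beta=k/K$, taking $(x_{k-1},v_k)$ to $(x_k,\hat v_k)$. The output is

$$\widehat Z\triangleq\exp\Big(U_0(x_0)-U_1(x_K)-\frac12\sum_{k=1}^K\big(|\hat v_k|^2-|v_k|^2\big)\Big). \tag{3}$$

The full likelihood is evaluated once, at $x_K$. Since (2) preserves volume, $\mathbb E\widehat Z=Z$ for any mini-batch sequence chosen in advance. We measure the accuracy of one run by

$$\mathcal G\triangleq\log Z-\mathbb E\log\widehat Z,\qquad \mathcal E\triangleq\mathbb E\Big(\sqrt{\widehat Z/Z}-1\Big)^2 .$$

The *gap* $\mathcal G$ is the slack in the variational bound that is optimized in practice. It holds that $\mathcal E\le\mathcal G$ and $\mathbb E|\widehat Z/Z-1|\le2\sqrt{\mathcal E}$.

The work [2] analyzed Bayesian linear regression with the momentum resampled after every step, that is, with $m=1$. With full gradients it obtained $\mathcal G=O(K^{-1/2})$. With mini-batch gradients it proved that $\mathcal G$ stays bounded away from zero, and concluded that annealing with stochastic gradients "may require new ideas." The difficulty is that each noisy step injects kinetic energy of order $\mu^2$, and (3) is charged for all of it. Steps small enough to control the total are too small to reach the posterior. The work [5] avoids this accumulation by driving the dynamics with a fixed subsample or a learned surrogate, which changes their target. The work [6] studies a stochastic-gradient annealing method empirically. Guarantees without log-concavity appear in [7], for a different estimator that uses exact gradients.

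Our starting point is an observation of Ying, Yuan, Vlaski and Sayed [1] about stochastic gradient descent under random reshuffling. The gradient noise at a fixed point sums to zero over an epoch, so only its variation within the epoch survives. The error therefore rises and falls periodically and is lowest at the epoch boundaries, where their long-term model gains a factor of order $(\mu N)^2$ over independent sampling.

In DAIS, noise stored in the momentum is charged only when that momentum is discarded. This suggests keeping the momentum until an epoch boundary. We compare three rules for choosing the mini-batches, each applied independently across stages:

- *Independent:* the $m$ indices are i.i.d. and uniform.
- *Reshuffled:* the stage consists of $m/N$ epochs, each an independent uniform permutation.
- *Mirrored:* the stage consists of $m/(2N)$ independent uniform permutations, each followed by its reversal.

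Sweeps through the data, including symmetric ones, are known devices for reducing the bias of samplers [8]–[11], and mirroring has been used in optimization [12]. Those works control a trajectory or a stationary law. The weight (3) accumulates errors over the entire run, and [2] shows that it can be inaccurate even when the sampler converges.

### A. Overview of results

- Section II shows that the mean-square error of one stage is of order $1/m$, $N^2/m^3$ and $N^3/m^4$ under the three rules — Lemma 2.
- Section III turns stage errors into bounds on $\mathcal E$ and $\mathcal G$, without log-concavity — Theorems 1 and 2. Long stages restore consistency under all three rules, and the rule determines the rate — Corollary 1.
- Compositions of mirrored epochs attain $\mathcal G=\widetilde O(T^{-p/(p+1)})$ for every even $p$ — Theorem 3.
- Section IV shows that the independent and reshuffled rates are tight, and that no ordering gives a gap $o(1/T)$ — Theorem 4.

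## II. ANALYSIS OF ONE STAGE UNDER RANDOM RESHUFFLING

### A. Properties of the Accumulated Noise

The following is Hoeffding's variance formula [13]. The case of geometric weights is the scalar identity in [1, Lemma 1].

**Lemma 1 (Noise over one epoch).** *Let $N\ge2$, and let the vectors $c(i,n)$, $1\le i,n\le N$, satisfy $\sum_nc(i,n)=0$ for every $i$. Put $\bar c(n)=\frac1N\sum_ic(i,n)$. For a uniform permutation $\sigma$, the sum $\sum_ic(i,\sigma(i))$ has mean zero and*

$$\mathbb E\Big|\sum_{i}c(i,\sigma(i))\Big|^2=\frac1{N-1}\sum_{i,n}|c(i,n)-\bar c(n)|^2 . \tag{4}$$

*Proof:* See Appendix A. ∎

Think of $c(i,n)$ as the effect of using mini-batch $n$ at time $i$. By (4), a mini-batch contributes noise only to the extent that its effect depends on when it is used.

### B. Accuracy of One Stage

The following conditions are imposed for all $\beta$ and $n$.

**Assumption 1 (Smoothness).** $U_{\beta,n}$ is $C^4$, and for all $x$ and all unit vectors $u$,

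$$\|\nabla^2U_{\beta,n}(x)\|_{\rm op}\le1,\quad\|\nabla^3U_{\beta,n}(x)[u]\|_F\le1,\quad\|\nabla^4U_{\beta,n}(x)[u,u]\|_F\le1 .$$

**Assumption 2 (Confinement).** There are $a,b>0$ such that $\langle x,\nabla U_{\beta,n}(x)\rangle\ge a|x|^2-b$ for all $x$.

Any finite bounds in Assumption 1 can be reduced to one by rescaling $x$. Both assumptions then hold for linear and logistic regression with a Gaussian prior. They also allow multimodal posteriors.

Fix the stage duration $\tau\triangleq m\mu\in(0,\frac12]$ and a value of $\beta$. Write $z=(x,v)$ and $H(z)=U_\beta(x)+|v|^2/2$. Let $\Psi$ be the map computed by the stage and $\Phi$ the exact Hamiltonian flow of $H$ for time $\tau$. Denote their position components by $Y$ and $Y^\circ$, and define

$$\Delta(z)\triangleq|\Psi(z)-\Phi(z)|+\|\partial_vY(z)-\partial_vY^\circ(z)\|_F,$$

$$s_n(z)\triangleq|\nabla V_n(x)-\nabla V(x)|+\sqrt d+|\nabla H(z)|^2,$$

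$$\varepsilon^2\triangleq\begin{cases}1/m&\text{(independent)}\\ N^2/m^3&\text{(reshuffled)}\\ N^3/m^4&\text{(mirrored).}\end{cases} \tag{5}$$

**Lemma 2 (Stage error).** *Under Assumption 1, the following hold with an absolute constant $C$.*

*(i) For every mini-batch sequence, $\|\partial_vY-\tau I\|_{\rm op}\le\tau/5$. Moreover, $Y$ and $\partial_vY$ are $C$-Lipschitz in $z$, the latter in Frobenius norm. The same is true of $Y^\circ$.*

*(ii) For every $z$ and $r\ge2$, with expectations over the mini-batches,*

$$\mathbb E\Delta(z)^2\le\frac{C\varepsilon^2}N\sum_ns_n(z)^2,\qquad\|\Delta(z)\|_{L^r}\le C\sqrt r\,\varepsilon\max_ns_n(z).$$

*Proof:* See Appendix B. ∎

The second line of (5) is smaller than the first by the factor $(\mu N/\tau)^2$, which is the gain identified in [1].

## III. INTRODUCING A REFERENCE CHAIN

### A. From One Stage to the Entire Run

Adding the stage errors directly gives a bound of order $K\varepsilon$. To obtain $K\varepsilon^2$, we compare both the algorithm and its time reversal with a chain whose marginals are exactly $p_k\triangleq\pi_{k/K}$. A reference process with prescribed marginals is used in [7] for overdamped diffusions. Here it is assembled from one coupling per stage.

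For densities $p,q$, let $D(p,q)\triangleq\int(\sqrt p-\sqrt q)^2$. Define the *action* of the annealing path as

$$\mathcal A\triangleq\sup_{K\ge1}\;K\sum_{k=1}^K\Big(W_2^2(p_{k-1},p_k)+D(p_{k-1},p_k)\Big).$$

Let $P_k\triangleq p_k\otimes\mathcal N(0,I)$. A subscript $k$ on $H$, $\Psi$, $Y$ or $\Delta$ refers to stage $k$.

**Lemma 3 (Accumulation of stage errors).** *Let Assumptions 1 and 2 hold. Suppose each stage is a random composition of steps (2) that satisfies Lemma 2(i), and that reversing the order of its steps does not change its distribution. Then*

$$\mathcal E\le C_\tau\Big(\frac{\mathcal A}K+\sum_{k=1}^K\mathbb E_{z\sim P_k}\big[(1+|\nabla H_k(z)|^2)\,\mathbb E\Delta_k(z)^2\big]\Big),$$

*where $C_\tau$ depends only on $\tau$.*

*Proof:* See Appendix C. ∎

### B. Convergence Analysis

Define the gradient noise level $\nu$ by

$$\nu^4\triangleq\sup_\beta\,\mathbb E_{\pi_\beta}\Big(\frac1N\sum_n|\nabla V_n-\nabla V|^2\Big)^2 .$$

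**Theorem 1 (Relative error).** *Under Assumptions 1 and 2, $\mathcal A$ and $\nu$ are bounded in terms of $d,a,b$. Each of the three rules satisfies*

$$\mathcal E\le C_\tau\Big(\frac{\mathcal A}K+d(d+\nu)^2K\varepsilon^2\Big). \tag{6}$$

*Proof:* See Appendix D. ∎

To interpret (6), take $\mathcal A\ge1\ge\delta$ and put $W=d(d+\nu)^2\mathcal A/\delta^2$. Accuracy $\mathcal E\le\delta$ is reached with $O(\mathcal A/\delta)$ stages. Under the three rules, the number of mini-batch gradients per stage is, respectively,

$$O(W),\qquad O\big(N+N^{2/3}W^{1/3}\big),\qquad O\big(N+N^{3/4}W^{1/4}\big).$$

Full gradients correspond to the mirrored rule with a single batch and $\nu=0$, at $N$ times the price per step. When $\nu=O(d)$, their bound is $O(NW^{1/4})$ per stage, which the mirrored rule improves.

**Theorem 2 (Gap to the log marginal likelihood).** *Under Assumptions 1 and 2, let $\tau^2\le\min\{1/4,a/2\}$ and $K\varepsilon\le1$. Then*

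$$\mathcal G\le C\log^2(2K)/K,$$

*where $C$ depends only on $d,a,b,\tau$.*

**Corollary 1 (Rates).** *In the setting of Theorem 2, for every $T\ge2N$ one can choose $K$ and $m$ with $Km\le T$ such that*

$$\mathcal G\le C\log^2T\cdot\begin{cases}T^{-1/3}&\text{(independent)}\\ N/T+N^{2/5}T^{-3/5}&\text{(reshuffled)}\\ N/T+N^{1/2}T^{-2/3}&\text{(mirrored).}\end{cases} \tag{7}$$

*Proof:* See Appendix E for both statements. ∎

Thus mini-batch DAIS is consistent. With reshuffling, its exponent exceeds the value $1/2$ that [2] established with full gradients and Gaussian posteriors.

### C. Approaching the Limiting Rate

A negative step-size in (2) also preserves volume, so the composition method of Yoshida [16] is available. Let $S^{(2)}_h$ be one epoch in a fixed order followed by its reversal, with $\mu=h/(2N)$. For even $j$, define

$$S_h^{(j+2)}\triangleq S^{(j)}_{\alpha_jh}\circ S^{(j)}_{(1-2\alpha_j)h}\circ S^{(j)}_{\alpha_jh},\qquad\alpha_j=\big(2-2^{1/(j+1)}\big)^{-1}. \tag{8}$$

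**Theorem 3 (Composed epochs).** *Let $p\ge2$ be even. In addition to Assumptions 1 and 2, suppose the derivatives of $U_{\beta,n}$ of orders $2$ through $p+3$ are continuous and bounded. Fix a sufficiently small $\tau$. Run $K=\ell^p$ stages, each applying $S^{(p)}_{\tau/\ell}$ a total of $\ell$ times, with $\ell$ as large as the budget $T$ allows. Then*

$$\mathcal G\le C\,T^{-p/(p+1)}\log^{p/2+1}T,$$

*where $C$ depends on $p$, $N$, $\tau$ and the model.*

*Proof:* See Appendix F. ∎

## IV. QUADRATIC LOSSES AND LOWER BOUNDS

We now examine the simplest Bayesian linear regression. Let $d=1$, $N\ge2$, and

$$\pi_0=\mathcal N(0,2),\qquad V_n(x)=\tfrac14(x-2\xi_n)^2, \tag{9}$$

where $\sum_n\xi_n=0$, $\frac1N\sum_n\xi_n^2=1$ and $\xi_n^2\le2$. The posterior is $\mathcal N(0,1)$. Assumptions 1 and 2 hold with $a=1/4$ and $b=2$, uniformly in $N$. In this section the duration $m\mu$ is unrestricted.

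**Theorem 4 (Lower bounds).** *There is an absolute constant $c>0$ such that, for (9) and all $K,m$ with $Km\le T$:*

*(a) For any mini-batch sequence and any real step-sizes chosen in advance, $\mathcal G\ge c/K\ge c/T$.*

*(b) Under the independent rule with any constant $\mu>0$, $\mathcal G\ge c\max\{T^{-1/3},m^{-1/2}\}$.*

*(c) Under the reshuffled rule with any constant $\mu>0$, $\mathcal G\ge c\,(N/T+N^{2/5}T^{-3/5})$.*

*Proof:* See Appendix G. ∎

Part (b) with $m=1$ recovers the inconsistency found in [2]. Part (c) matches (7) in both $N$ and $T$. Up to logarithms, reshuffling overtakes independent sampling on this example exactly when $T$ exceeds $N^{3/2}$.

**TABLE I.** The gap $\mathcal G$ after $T$ mini-batch gradients, omitting constants and logarithms.

| Rule | Upper bound | Lower bound |
|---|---|---|
| Independent, $m=1$ [2] | — | $1$ |
| Independent, best $m$ | $T^{-1/3}$ | $T^{-1/3}$ |
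| Reshuffled | $N/T+N^{2/5}T^{-3/5}$ | $N/T+N^{2/5}T^{-3/5}$ |
| Mirrored | $N/T+N^{1/2}T^{-2/3}$ | $N/T$ |
| Composed, $N$ fixed | $T^{-p/(p+1)}$ | $1/T$ |

## V. CONCLUDING REMARKS

The inconsistency of mini-batch DAIS can be removed while keeping the estimator unbiased and differentiable. Retaining the momentum over long stages suffices for consistency, but independent sampling then limits the exponent to $1/3$. Ending each stage where reshuffled noise has cancelled raises the exponent to $3/5$, and structured orders bring it arbitrarily close to one. Table I collects the results.

Our lower bounds concern a single run of (3), with complete resampling of the momentum between stages. They do not cover partial resampling or averages of several runs. We have not determined whether the mirrored rate is tight.

## APPENDIX A: PROOF OF LEMMA 1

Each summand has mean zero. Put $\tilde c(i,n)=c(i,n)-\bar c(n)$. Since $\sum_i\bar c(\sigma(i))=0$, replacing $c$ by $\tilde c$ does not change the sum. The array $\tilde c$ has zero row and column sums, so $\sum_{j\ne i}\sum_{n'\ne n}\tilde c(j,n')=\tilde c(i,n)$. In the expanded square, the diagonal terms contribute $\frac1N\sum|\tilde c|^2$ and the others contribute $\frac1{N(N-1)}\sum|\tilde c|^2$. Their sum is (4). ∎

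## APPENDIX B: PROOF OF LEMMA 2

Suppress $\beta$. Let $n_i$ be the mini-batch used at step $i$, and put $t_i=(i-\frac12)\mu$ and $\kappa_t(s)=(t-s)_+$. The numerical and exact positions satisfy

$$\begin{aligned}q(t)&=x+tv-\mu\sum_i\kappa_t(t_i)\nabla U_{n_i}(q(t_i)),\\ y(t)&=x+tv-\int_0^\tau\kappa_t(s)\nabla U(y(s))\,ds .\end{aligned} \tag{10}$$

In both lines the total weight is at most $\tau^2/2\le1/8$, and it equals $\tau^2/2$ at $t=\tau$.

*Regularity.* Let $Q=\partial_vq$ and $X=\partial_vy$. Differentiating (10) gives $\sup_t\|Q\|_{\rm op}\le8\tau/7$, and then $\|Q(\tau)-\tau I\|_{\rm op}\le\tau/7$. For two initial points $z,z'$, subtraction gives $\sup|q-q'|\le2|z-z'|$ and

$$\sup\|Q-Q'\|_F\le\tfrac18\big(\sup\|Q-Q'\|_F+\sup|q-q'|\big).$$

The same estimates hold for $y$ and $X$. This proves (i).

*Reduction to a linear noise term.* Evaluate the forces along the exact trajectory, which does not depend on the mini-batches:

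$$G_n(t)\triangleq\big(\nabla U_n(y(t)),\ \nabla^2U_n(y(t))X(t)\big),\qquad\bar G\triangleq\tfrac1N\textstyle\sum_nG_n .$$

Such pairs carry the Euclidean norm of all their entries. For $\kappa\in\{1\}\cup\{\kappa_t:0\le t\le\tau\}$, put

$$R[\kappa]\triangleq\mu\sum_i\kappa(t_i)G_{n_i}(t_i)-\int_0^\tau\kappa\bar G,\qquad\rho\triangleq\sup_\kappa\|R[\kappa]\|_{L^r}.$$

Let $e_1$ and $e_2$ be the suprema over $t$ of the $L^r$ norms of $|q-y|$ and $\|Q-X\|_F$. Subtracting the lines of (10), and also their derivatives in $v$, gives

$$e_1\le\rho+e_1/8,\qquad e_2\le\rho+(e_1+e_2)/8 .$$

Using $\kappa=1$, the error in the final momentum is at most $\rho+\tau e_1$ in $L^r$. Hence $\|\Delta\|_{L^r}\le C\rho$.

*Smoothness in time.* Along the exact flow, $\nabla H=(\nabla U,\dot y)$ has derivative $(\nabla^2U\dot y,-\nabla U)$. Therefore

$$|\nabla H(y(t),\dot y(t))|\le e^t|\nabla H(z)|\le2|\nabla H(z)|. \tag{11}$$

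The matrices $X,\dot X,\ddot X$ have operator norm at most $2$. The chain rule and Assumption 1 now give $|G_n|+|\dot G_n|+|\ddot G_n|\le Cs_n$ on $[0,\tau]$.

Let $\bar s=\frac1N\sum_ns_n$. The mean $\mathbb ER[\kappa]$ is the error of the midpoint rule for $\kappa\bar G$. It is at most $\mu^2/8$ times the total variation of $(\kappa\bar G)'$, and thus at most $C\mu^2\bar s\le C\varepsilon\bar s$.

The centered part of $R[\kappa]$ is $\mu\sum_ig_{n_i}(t_i)$, where $g_n=\kappa(G_n-\bar G)$ and $\sum_ng_n=0$. Put $\tilde s_n=s_n+\bar s$. Then $|g_n|+|\dot g_n|+|\ddot g_n|\le C\tilde s_n$, except at the single kink of $\kappa$, where $\dot g_n$ jumps by at most $C\tilde s_n$.

*Second moments.* Let $h=N\mu$ and $M=\frac1N\sum_n\tilde s_n^2\le\frac4N\sum_ns_n^2$. For $N=1$ the centered part vanishes, so take $N\ge2$.

Under the independent rule, the variance is at most $Cm\mu^2M$.

Under the reshuffled rule, apply Lemma 1 to each epoch with $c(i,n)=\mu g_n(t_i)$. This varies over $i$ by at most $C\mu h\tilde s_n$. Each of the $\tau/h$ independent epochs contributes at most $CN\mu^2h^2M$, for a total of $CN^2\mu^3M$.

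Under the mirrored rule, a pair of epochs centered at time $t_*$ uses the same mini-batch at times $t_*\pm u_i$, where $0<u_i<h$. Apply Lemma 1 with

$$c(i,n)=\mu\big(g_n(t_*-u_i)+g_n(t_*+u_i)\big).$$

This differs from $2\mu g_n(t_*)$ by at most $\mu h$ times the variation of $\dot g_n$ inside the pair. The difference is therefore at most $C\mu h^2\tilde s_n$, except in the pair containing the kink, where it is at most $C\mu h\tilde s_n$. The total variance is at most $CN\mu^2(h^3+h^2)M\le CN^3\mu^4M$.

In all three cases the variance is at most $C\varepsilon^2M$.

*Higher moments.* Reveal the indices one at a time and form the Doob martingale. Under the independent rule its increments are at most $C\mu\max_ns_n$. For a permutation, an increment is bounded by the largest change caused by a transposition, which is at most $2\max_{i,j,n}|c(i,n)-c(j,n)|$. By the estimates above, the squares of these bounds sum to at most $C\varepsilon^2\max_ns_n^2$ under each rule.

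A Hilbert-space martingale with increments bounded by $b_i$ has $L^r$ norm at most $C\sqrt r(\sum b_i^2)^{1/2}$ [18]. This completes (ii). ∎

## APPENDIX C: PROOF OF LEMMA 3

Constants in this appendix may depend on $\tau$.

*Step 1: A chain rule.* Let $\mathsf P,\mathsf Q$ be laws of a finite sequence, with positive conditional densities $\mathsf p_j,\mathsf q_j$ given the past. We claim that

$$D(\mathsf P,\mathsf Q)\le17\sum_j\mathbb E_{\mathsf P}D(\mathsf p_j,\mathsf q_j). \tag{12}$$

An inequality of this form is due to Jayram [14]. We include a short proof.

Let $\psi(w)=2w^2/(1+w^2)=1+\tanh\log w$. Then $\psi(w)\le w$, $\psi(1)=1$ and $0\le w\psi'(w)\le1$. For all $w,\zeta>0$,

$$\psi(w\zeta)\ge\psi(w)+w\psi'(w)(\zeta-1)-8(\zeta-1)^2 .$$

For $\zeta\ge\frac12$ this follows from $|\partial_\zeta^2\psi(w\zeta)|\le2/\zeta^2$. For $\zeta<\frac12$ it follows from $0\le\psi\le2$.

Set $\zeta_j=\sqrt{\mathsf q_j/\mathsf p_j}$ and $D_j=D(\mathsf p_j,\mathsf q_j)$. Under $\mathsf P$ and given the past, $\zeta_j-1$ has mean $-D_j/2$ and second moment $D_j$. Induction gives

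$$\mathbb E\prod_j\zeta_j\ge\mathbb E\,\psi\Big(\prod_j\zeta_j\Big)\ge1-\frac{17}2\sum_j\mathbb ED_j .$$

Since $D(\mathsf P,\mathsf Q)=2-2\,\mathbb E\prod_j\zeta_j$, inequality (12) follows.

*Step 2: Three chains.* Condition on all mini-batch indices. By Lemma 2(i), the map $z=(x,v)\mapsto(x,Y_k(z))$ is a diffeomorphism. Let $A_k$ and $B_k$ be the images under this map of the densities $P_{k-1}(z)$ and $P_k(\Psi_kz)$. The first marginal of $A_k$ is $p_{k-1}$. Since $\Psi_k$ preserves volume, the second marginal of $B_k$ is $p_k$.

Next draw $(x,x')$ from an optimal $W_2$ coupling of $p_{k-1}$ and $p_k$, and draw $v\sim\mathcal N(0,I)$ independently. Let $\Gamma_k$ be the law of $(x,Y_k^\circ(x',v))$. The exact flow preserves $P_k$, so the marginals of $\Gamma_k$ are $p_{k-1}$ and $p_k$.

Define a density on $(x_0,\dots,x_K)$ by

$$\mathsf A\triangleq\frac{\prod_{k=1}^KA_k(x_{k-1},x_k)}{\prod_{k=1}^{K-1}p_k(x_k)},$$

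and define $\mathsf B$ and $\mathsf\Gamma$ in the same way. Then $\mathsf A$ is the law of the algorithm, and $\mathsf B$ is a Markov chain run backward from $p_K$. The reference chain $\mathsf\Gamma$ has marginals $p_0,\dots,p_K$. Moreover,

$$\frac{\mathsf B}{\mathsf A}=\prod_k\frac{P_k(x_k,\hat v_k)}{P_{k-1}(x_{k-1},v_k)}=\frac{\widehat Z}Z,$$

so $\mathcal E$ is the mean of $D(\mathsf A,\mathsf B)$ over the indices.

Apply (12) to $(\mathsf\Gamma,\mathsf A)$ in forward order and to $(\mathsf\Gamma,\mathsf B)$ in backward order. Since $\sqrt D$ is a metric,

$$D(\mathsf A,\mathsf B)\le C\sum_k\big(D(\Gamma_k,A_k)+D(A_k,B_k)\big). \tag{13}$$

*Step 3: The first term in (13).* We use the one-shot coupling of [15]. Fix $x,x'$, and put $f=Y_k^\circ(x',\cdot)$, $g=Y_k(x,\cdot)$ and $S=g^{-1}\circ f$. Then

$$\nabla S(v)-I=\nabla g(S(v))^{-1}\big(\nabla f(v)-\nabla g(S(v))\big).$$

Lemma 2(i) gives $\|\nabla S-I\|_{\rm op}\le\frac12$ and $|S(v)-v|\le C|f(v)-g(v)|$. Together with its Lipschitz bounds, it yields

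$$|S(v)-v|+\|\nabla S(v)-I\|_F\le C\big(|x-x'|+\Delta_k(x',v)\big).$$

By Gaussian integration by parts, the Kullback–Leibler divergence of the law of $S(v)$ from $\mathcal N(0,I)$ equals

$$\mathbb E\Big[\tfrac12|S-v|^2+\operatorname{tr}(\nabla S-I)-\log\det\nabla S\Big]\le\mathbb E\Big[\tfrac12|S-v|^2+\|\nabla S-I\|_F^2\Big].$$

The inequality follows from the power series of the logarithm. The divergence $D$ is at most the Kullback–Leibler divergence, is invariant under $g$, and is jointly convex. Averaging over $(x,x')$ gives

$$D(\Gamma_k,A_k)\le C\big(W_2^2(p_{k-1},p_k)+\mathbb E_{P_k}\Delta_k^2\big). \tag{14}$$

*Step 4: The second term in (13).* We have

$$D(A_k,B_k)\le2D(p_{k-1},p_k)+2D(P_k,P_k\circ\Psi_k).$$

For positive $\alpha,\alpha'$, it holds that $(\sqrt\alpha-\sqrt{\alpha'})^2\le(\alpha+\alpha')\min\{1,\log^2(\alpha/\alpha')\}$. By volume preservation,

$$D(P_k,P_k\circ\Psi_k)\le\sum_{\pm}\mathbb E_{P_k}\min\{1,(H_k\circ\Psi_k^{\pm1}-H_k)^2\}. \tag{15}$$

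The inverse of a stage is the same stage in reverse order, conjugated by $v\mapsto-v$. This reflection preserves $H_k$ and $P_k$. The two terms in (15) therefore have the same mean over the indices.

Finally, $H_k$ is conserved by the exact flow and has a $1$-Lipschitz gradient. By (11), $|H_k\circ\Psi_k-H_k|\le2|\nabla H_k|\Delta_k+\Delta_k^2/2$, and so

$$\min\{1,(H_k\circ\Psi_k-H_k)^2\}\le C(1+|\nabla H_k|^2)\Delta_k^2 .$$

Substitute (14) and (15) into (13) and average over the indices. ∎

## APPENDIX D: PROOF OF THEOREM 1

*Growth bounds.* Taking $x=-\nabla U_{\beta,n}(0)/2$ in Assumption 2 and using Assumption 1 gives $|\nabla U_{\beta,n}(0)|\le2\sqrt b$. The radial derivative of $U_\beta$ is at least $a|x|/2$ when $|x|^2\ge2b/a$. Hence, with $C=C(d,a,b)$,

$$|\nabla U_{\beta,n}(x)|\le|x|+2\sqrt b,\qquad\tfrac a4|x|^2-C\le-\log\pi_\beta(x)\le|x|^2+C. \tag{16}$$

These inequalities bound $\nu$. They also bound $\operatorname{Var}_{\pi_\beta}V$, because $V+\log Z=\log(\pi_0/\pi_1)$.

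*The action.* A density whose potential has a $1$-Lipschitz gradient and satisfies Assumption 2 obeys a Poincaré inequality, with a constant $C_P$ depending only on $d,a,b$ [19], [20]. Thus, for test functions $f$,

$$\Big|\frac{d}{d\beta}\mathbb E_{\pi_\beta}f\Big|=|\operatorname{Cov}_{\pi_\beta}(f,V)|\le\big(C_P\operatorname{Var}_{\pi_\beta}V\big)^{1/2}\|\nabla f\|_{L^2(\pi_\beta)}.$$

By Riesz representation, the path solves a continuity equation whose velocity field has squared $L^2(\pi_\beta)$ norm at most $C_P\operatorname{Var}_{\pi_\beta}V$. The norm of such a field bounds the $W_2$ speed of the path [21, Thm. 8.3.1]. Also, $\|\partial_\beta\sqrt{\pi_\beta}\|_2^2=\frac14\operatorname{Var}_{\pi_\beta}V$. Cauchy–Schwarz now gives

$$\mathcal A\le\big(C_P+\tfrac14\big)\int_0^1\operatorname{Var}_{\pi_\beta}V\,d\beta .$$

*The error bound.* Integration by parts gives $\mathbb E_{\pi_\beta}|\nabla U_\beta|^{2j+2}\le(d+2j)\,\mathbb E_{\pi_\beta}|\nabla U_\beta|^{2j}$. Hence $\mathbb E_{P_k}|\nabla H_k|^8\le Cd^4$ for an absolute constant $C$. By Cauchy–Schwarz,

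$$\mathbb E_{P_k}\Big[(1+|\nabla H_k|^2)\frac1N\sum_ns_n^2\Big]\le Cd(d+\nu)^2 .$$

All three rules are invariant in distribution under reversal, so Lemmas 2 and 3 give (6). ∎

## APPENDIX E: PROOF OF THEOREM 2 AND COROLLARY 1

Constants now depend on $d,a,b,\tau$. Theorem 1 gives $\mathcal E\le C/K$. It remains to control the tail of $L\triangleq\log(Z/\widehat Z)$.

*Moments of the iterates.* By (10) and (16),

$$\sup_t|q(t)-x|\le\tfrac87\Big(\tau|v|+\tfrac{\tau^2}2\big(|x|+2\sqrt b\big)\Big).$$

Freezing the gradients in (10) at $x$ therefore gives

$$\big|q(\tau)-x+\tfrac{\tau^2}2\bar g\big|\le\tfrac27\tau^4|x|+C(1+|v|), \tag{17}$$

where $\bar g$ is a convex combination of the vectors $\nabla U_{\beta,n}(x)$. Assumption 2 and (16) imply

$$\big|x-\tfrac{\tau^2}2\bar g\big|^2\le\big(1-a\tau^2+\tau^4/2\big)|x|^2+C .$$

Since $\tau^2\le a/2$, every mini-batch sequence satisfies

$$|x_k|\le(1-a\tau^2/5)|x_{k-1}|+C(1+|v_k|). \tag{18}$$

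The initial point is sub-Gaussian by (16). Hence $\|x_k\|_{L^r}\le C\sqrt r$ for all $k$ and all $r\ge2$.

*Moments of the log-weight.* With $z_k=(x_{k-1},v_k)$, telescoping (3) gives

$$L=\sum_k\big(H_k(\Psi_kz_k)-H_k(z_k)\big)+\frac1K\sum_k\big(V(x_{k-1})+\log Z\big).$$

By (16), the second term has $L^r$ norm at most $Cr$.

Both $\Psi_kz$ and the exact endpoint have norm at most $C(1+|z|)$. The $k$-th summand of the first term is therefore at most $C(1+|z_k|)\Delta_k(z_k)$ in absolute value. The mini-batches of stage $k$ are independent of $z_k$, and $\max_ns_n(z)\le C(1+|z|)^2$. By Lemma 2(ii), this summand has $L^r$ norm at most $Cr^2\varepsilon$. Since $K\varepsilon\le1$, we obtain $\|L\|_{L^r}\le C_1r^2$ for some $C_1\ge1$.

*Conclusion.* Since $\mathbb Ee^{-L}=1$, we have $\mathcal G=\mathbb E[L+e^{-L}-1]$. For all real $l$,

$$l+e^{-l}-1\le C(1+l_+)(1-e^{-l/2})^2 .$$

Take $t=eC_1r^2$. Use this inequality on $\{L\le t\}$ and Markov's inequality on the complement:

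$$\mathcal G\le C(1+t)\mathcal E+\mathbb E[L\mathbf 1_{L>t}]\le Cr^2(\mathcal E+e^{-r}). \tag{19}$$

The choice $r=2+\log K$ proves the theorem.

For the corollary, choose the smallest admissible $m$ with $K\varepsilon\le1$. Under the three rules, the cost $Km$ is then at most

$$K^3,\qquad KN+K^{5/3}N^{2/3},\qquad2KN+K^{3/2}N^{3/4}.$$

Taking the largest $K$ that fits the budget gives (7). ∎

## APPENDIX F: PROOF OF THEOREM 3

Constants now depend on $p$, $N$, $\tau$ and the model.

*Stage error.* Step (2) with $-\mu$ inverts the step with $\mu$. Since $S_h^{(2)}$ is a palindrome, $S^{(2)}_{-h}=(S_h^{(2)})^{-1}$. Each mini-batch occurs equally often, so the derivative of $S_h^{(2)}$ at $h=0$ is the Hamiltonian vector field of $H$. Thus $S^{(2)}_h$ is a symmetric method of order two.

The composition (8) turns a symmetric method of order $j$ into a symmetric method of order $j+2$ [16], [17, Sec. II.4]. Hence $S_h\triangleq S_h^{(p)}$ and the exact flow $\Phi_h$ have the same Taylor coefficients in $h$ through order $p$, at every $z$.

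Each derivative in $h$ introduces at most one factor of linear growth in $z$, and all other factors are bounded derivatives of the potentials. Taylor's theorem gives

$$|S_hz-\Phi_hz|+\|\nabla S_h(z)-\nabla\Phi_h(z)\|\le Ch^{p+1}(1+|z|)^{p+1}.$$

Both maps move $z$ by at most $Ch(1+|z|)$. Their Jacobians are within $Ch$ of the identity and are $Ch$-Lipschitz. Apply the discrete Grönwall inequality over $\ell$ iterations with $h=\tau/\ell$, first to the states and then to the Jacobians. This yields

$$\Delta(z)\le C\ell^{-p}(1+|z|)^{p+1}. \tag{20}$$

*Regularity and confinement.* Let $\mu_i$ be the signed step-sizes of a stage. They sum to $\tau$, and $\bar\tau\triangleq\sum|\mu_i|=c_p\tau$, where $c_p$ depends only on $p$. Put $t_i=\sum_{j\le i}\mu_j-\mu_i/2$. The position at the $i$-th gradient evaluation is

$$q_i=x+t_iv-\sum_{j<i}\mu_j(t_i-t_j)\nabla U_{\beta,n_j}(q_j),$$

and the endpoint has the same form with $\tau$ in place of $t_i$. The absolute weights sum to at most $\bar\tau^2$. The argument of Appendix B gives $\|\partial_vY-\tau I\|_{\rm op}\le2\bar\tau^3$ together with the Lipschitz bounds. So Lemma 2(i) holds for small $\tau$.

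Within a mirrored pair, the two endpoint weights $\mu_j(\tau-t_j)$ of a mini-batch have a sum that does not depend on the mini-batch. All the endpoint weights sum to $\tau^2/2$. Thus (17) holds with $\bar g=\nabla U_\beta(x)$ and with $2\bar\tau^4$ in place of $\frac27\tau^4$. For small $\tau$, inequality (18) follows.

*Conclusion.* The whole stage is a palindrome, so Lemma 3 applies. With (20) and $K=\ell^p$, it gives $\mathcal E\le C/K$. The argument of Appendix E gives $\|L\|_{L^r}\le Cr^{p/2+1}$, so (19) becomes $\mathcal G\le C\log^{p/2+1}(2K)/K$. The run uses $2N3^{p/2-1}\ell^{p+1}$ gradients, which proves the claim. ∎

## APPENDIX G: PROOF OF THEOREM 4

Here $c$ denotes positive absolute constants. In stage $k$, the gradient is $\omega^2x-\beta\xi_n$, where $\beta=k/K$ and $\omega^2=(1+\beta)/2\in[\frac12,1]$.

Given the mini-batches, the iterates are Gaussian, and their covariances do not depend on the mini-batches. Let $\mathcal G_0$ be the gap when all $\xi_n$ are replaced by zero. The conditional means of $x_K,\hat v_1,\dots,\hat v_K$ add half their squares to the gap, so $\mathcal G\ge\mathcal G_0$. When the stages are independent, it follows further that

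$$\mathcal G\ge\mathcal G_0+\frac12\sum_k\operatorname{Var}(\eta_k), \tag{21}$$

where $\eta_k$ is the contribution to $\hat v_k$ of the noise in stage $k$.

*Step 1: The cost of annealing.* In the noise-free run, let $\rho_k=\operatorname{Var}x_k$ and $\gamma_k=\operatorname{Cov}(x_k,\hat v_k)$. Each stage has determinant one, so $\operatorname{Var}\hat v_k=(\rho_{k-1}+\gamma_k^2)/\rho_k$. With $\phi(s)=s-1-\log s\ge0$, the definition (3) gives

$$2\mathcal G_0=\phi(\rho_K)+\sum_k\Big(\phi\Big(\frac{\rho_{k-1}}{\rho_k}\Big)+\frac{\gamma_k^2}{\rho_k}\Big). \tag{22}$$

If $\rho_K>3/2$, then $\mathcal G\ge c$ and all claims hold. So assume $\rho_K\le3/2$. Since $\rho_0=2$, we have $\sum_k\log(\rho_{k-1}/\rho_k)\ge\log\frac43$. The inequality $\phi(s)\ge\frac12(\log s)_+^2$ and Cauchy–Schwarz give $\mathcal G_0\ge c/K$. This proves (a).

Now let the step-size be constant, and put $\lambda=\min\{m\mu,1\}$. For $\mu\le1$, define $\theta\in(0,\pi/3]$ by $2\sin(\theta/2)=\omega\mu$. Then $\mu/\sqrt2\le\theta\le\pi\mu/3$, and the matrix of a stage is

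$$\begin{pmatrix}\cos m\theta&\chi\sin m\theta\\-\chi^{-1}\sin m\theta&\cos m\theta\end{pmatrix},\qquad\chi=\frac{\cos(\theta/2)}\omega .$$

If $m\mu\le1$, then $\cos m\theta\ge\frac12$ and $0\le\chi\sin m\theta\le m\mu$. Direct calculation gives $\rho_k-\rho_{k-1}=\gamma_k\chi\tan m\theta$, so

$$\sqrt{\rho_{k-1}}-\sqrt{\rho_k}\le2\lambda|\gamma_k|/\sqrt{\rho_k}.$$

The left sides sum to at least $\sqrt2-\sqrt{3/2}$. Apply Cauchy–Schwarz and (22), or use (a) when $\lambda=1$. In both cases,

$$\mathcal G\ge\frac c{K\lambda^2}\ge\frac cK . \tag{23}$$

*Step 2: The response to noise.* A unit momentum increment followed by $j$ further steps changes the final momentum by $u_j$, where

$$u_0=1,\qquad u_1=1-\omega^2\mu^2,\qquad u_{j+1}=(2-\omega^2\mu^2)u_j-u_{j-1}.$$

Thus $\eta_k=\mu\beta\sum_{j=0}^{m-1}u_j\xi_{n_{m-j}}$. For $\mu\le1$, the solution is $u_j=\cos((j+\frac12)\theta)/\cos(\theta/2)$. We will also use $\sum_k(k/K)^2\ge K/3$.

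*Step 3: Independent sampling.* Here $\operatorname{Var}\eta_k=\mu^2\beta^2\sum_ju_j^2$. If $\mu>1$, the term $j=0$ gives $\mathcal G\ge c$. If $\mu\le1$, then

$$\sum_{j<m}u_j^2\ge\frac m2+\frac{\sin2m\theta}{4\sin\theta}\ge\frac m4 .$$

Indeed, the sine in the numerator is nonnegative when $2m\theta\le\pi$, and otherwise $1/\sin\theta\le\pi/(2\theta)<m$. By (21),

$$\mathcal G\ge cKm\mu^2\ge cK\lambda^2/m .$$

Multiplying by the first bound in (23) gives $\mathcal G^2\ge c/m$. Multiplying again by the second gives $\mathcal G^3\ge c/(Km)\ge c/T$. This proves (b).

*Step 4: Reshuffling.* Since $m\ge N$, part (a) gives $\mathcal G\ge cN/T$. It remains to show that $\mathcal G^5\ge cN^2/T^3$.

For a set $I$ of indices, define

$$\Omega(I)\triangleq\min_w\sum_{j\in I}(u_j-w)^2=\frac1{|I|}\sum_{i,j\in I,\ i<j}(u_i-u_j)^2 .$$

This quantity can only increase when $I$ is enlarged. Let $I_l=\{(l-1)N,\dots,lN-1\}$ be the $l$-th epoch counted from the end of the stage. Lemma 1 gives

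$$\operatorname{Var}\eta_k\ge\mu^2\beta^2\sum_l\Omega(I_l). \tag{24}$$

If $\mu>\frac12$, then $u_0-u_1\ge\frac18$, so $\mathcal G\ge c$ and we are done.

Otherwise let $m'=\min\{m,\lfloor1/\mu\rfloor\}$, so that $m'\ge2$ and $\mu m'\ge\lambda/2$. For $1\le j<m'$,

$$u_{j-1}-u_j=2\sin(j\theta)\tan(\theta/2)\ge cj\mu^2 .$$

Consequently,

$$u_i-u_j\ge c\mu^2(j^2-i^2),\qquad0\le i<j<m'. \tag{25}$$

Suppose first that $N\le m'$. By (25), $\Omega(I_l)\ge c\mu^4l^2N^5$ for $l\le m'/N$, and these terms sum to at least $c\mu^4N^2m'^3$. Use (21), (24) and $\mu\ge\lambda K/T$ to obtain

$$\mathcal G\ge cKN^2\mu^3\lambda^3\ge cN^2K^4\lambda^6/T^3 .$$

By (23), $\mathcal G^4\ge c/(K^4\lambda^6)$. The product of these bounds is $\mathcal G^5\ge cN^2/T^3$.

Suppose instead that $N>m'$. Then $m'=\lfloor1/\mu\rfloor$ and $\mu>1/N$. By (25), $\Omega(I_1)\ge c\mu^4m'^5\ge c/\mu$, so $\mathcal G\ge cK\mu\ge cK/N$. Together with $\mathcal G\ge c/K$, this gives $\mathcal G^2\ge c/N$. Multiplying by $\mathcal G^3\ge c(N/T)^3$ again yields $\mathcal G^5\ge cN^2/T^3$. This proves (c). ∎

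## REFERENCES

[1] B. Ying, K. Yuan, S. Vlaski, and A. H. Sayed, "Stochastic learning under random reshuffling with constant step-sizes," arXiv:1803.07964, 2018.

[2] G. Zhang, K. Hsu, J. Li, C. Finn, and R. Grosse, "Differentiable annealed importance sampling and the perils of gradient noise," *NeurIPS*, 2021. arXiv:2107.10211.

[3] T. Geffner and J. Domke, "MCMC variational inference via uncorrected Hamiltonian annealing," *NeurIPS*, 2021.

[4] R. M. Neal, "Annealed importance sampling," *Statistics and Computing*, 2001.

[5] M. Jankowiak and D. Phan, "Surrogate likelihoods for variational annealed importance sampling," *ICML*, 2022. arXiv:2112.12194.

[6] S. A. Cameron, H. C. Eggers, and S. Kroon, "Stochastic gradient annealed importance sampling for efficient online marginal likelihood estimation," arXiv:1911.07337, 2019.

[7] W. Guo, M. Tao, and Y. Chen, "Complexity analysis of normalizing constant estimation: From Jarzynski equality to annealed importance sampling and beyond," preprint, 2025.

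[8] R. M. Neal, "MCMC using Hamiltonian dynamics," in *Handbook of Markov Chain Monte Carlo*, 2011.

[9] M. Betancourt, "The fundamental incompatibility of scalable Hamiltonian Monte Carlo and naive data subsampling," *ICML*, 2015.

[10] D. Paulin, P. A. Whalley, N. K. Chada, and B. Leimkuhler, "Sampling from Bayesian neural network posteriors with symmetric minibatch splitting Langevin dynamics," *AISTATS*, 2025.

[11] L. Shaw and P. A. Whalley, "Random reshuffling for stochastic gradient Langevin dynamics" and "Randomised splitting methods and stochastic gradient descent," preprints, 2025.

[12] S. Rajput, K. Lee, and D. Papailiopoulos, "Permutation-based SGD: Is random optimal?" *ICLR*, 2022.

[13] W. Hoeffding, "A combinatorial central limit theorem," *Annals of Mathematical Statistics*, 1951.

[14] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *APPROX–RANDOM*, 2009.

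[15] N. Bou-Rabee and A. Eberle, "Mixing time guarantees for unadjusted Hamiltonian Monte Carlo," *Bernoulli*, 2023.

[16] H. Yoshida, "Construction of higher order symplectic integrators," *Physics Letters A*, 1990.

[17] E. Hairer, C. Lubich, and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, 1994.

[19] D. Bakry, F. Barthe, P. Cattiaux, and A. Guillin, "A simple proof of the Poincaré inequality for a large class of probability measures," *Electronic Communications in Probability*, 2008.

[20] M. Raginsky, A. Rakhlin, and M. Telgarsky, "Non-convex learning via stochastic gradient Langevin dynamics: A nonasymptotic analysis," *COLT*, 2017.

[21] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
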